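\documentclass{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Int}{Int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the horseshoe theorem for maximal distance minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A maximal distance minimizer for a compact set $M\subset\R^2$ and a number $r>0$ is a shortest closed
connected set that comes within distance $r$ of each point of $M$. Cherkashin and Teplitskaya proved that
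all minimizers are horseshoes if $M$ is a closed convex curve with minimal radius of curvature $R>5r$, or a
circle of radius $R>4.98r$.

We give a short proof of this theorem with the same constants. It replaces the case analysis of the shape
of a minimizer near $M$ by one inequality, derived from Cauchy's formula for the perimeter.
\end{abstract}

\maketitle

\section{Preliminaries}

\subsection{Introduction}
Fix a compact set $M\subset\R^2$ and a number $r>0$, and for $\Sigma\subset\R^2$ put
\[
F_M(\Sigma):=\sup_{y\in M}\dist(y,\Sigma).
\]
We say that $\Sigma$ \emph{covers} $M$ if $F_M(\Sigma)\le r$. A \emph{minimizer} is a closed connected set
that covers $M$ and has the least length $\HH$ (one-dimensional Hausdorff measure) among such sets.
Write $B_\rho(x)$ for the open disc with center $x$ and radius $\rho$. A point $x\in\Sigma$ is
\emph{energetic} if $F_M(\Sigma\setminus B_\rho(x))>F_M(\Sigma)$ for every $\rho>0$.

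The general theory is due to Paolini and Stepanov~\cite{PS} and to Miranda, Paolini and
Stepanov~\cite{MPS}. We take from it the existence of minimizers and two properties of a minimizer $\Sigma$,
both valid for arbitrary $M$.
\begin{itemize}
\item[(a)] $\Sigma$ contains no loop, that is, no homeomorphic image of a circle.
\item[(b)] If $x\in\Sigma$ is not energetic, in particular if $\dist(x,M)>r$, then for small $\varepsilon$ the
set $\Sigma\cap B_\varepsilon(x)$ consists of two opposite radii, or of three radii at angles $2\pi/3$. In the
second case $x$ is called a \emph{branching point}.
\end{itemize}

It was conjectured in~\cite{MPS} that the minimizers for a circle of radius $R>r$ are horseshoes
(Definition~\ref{horse}). Cherkashin and Teplitskaya~\cite{CT} proved this for $R>4.98r$, and obtained the
same conclusion for all closed convex curves with minimal radius of curvature $R>5r$. See~\cite{survey,open}
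for later work and for the cases that remain open. We know of no proof of this theorem other than the
original one. That proof first excludes branching points at distance more than $r$ from $M$. It then
classifies the components of $\Sigma$ near $M$, shows that there are finitely many of them, determines how they
are joined, and compares, type by type, the turning of a component with the turning of the arc it covers.

We keep only the first of these steps, and reprove it. The others are replaced by the following argument.
A minimizer contains an arc $\Gamma$ which, closed up through a point of $M$, surrounds the middle of the
domain bounded by $M$. The convex hull of this closed curve may be too small, since parts of $M$ may be
covered by branches growing from $\Gamma$. But Cauchy's formula shows that branches of total length $\ell$ can
save at most $\kappa\ell$ of perimeter, where $\kappa<1$. So there are no branches, and $\Gamma$ is a convex arc.

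The bound on the edges (Lemma~\ref{edge}), the statement of Lemma~\ref{branch} together with the use of a
nearest branching point, and the idea of closing up a minimizer by two segments all come from~\cite{CT}.
The Cauchy--Crofton formula is a standard tool for the related problem of the shortest curve whose convex
hull contains a given convex set; see~\cite{AV,NN}. A winding argument similar to that of Lemma~\ref{loop} was
combined with this formula in~\cite{Ar} to estimate the dilation of trees.

Subsections~\ref{classical} and~\ref{not} collect classical facts and notation. In Section~\ref{mr} we state
the theorem and deduce it from five lemmas, which are proved in Section~\ref{pr}.

\subsection{Length and perimeter}\label{classical}
A closed connected set of finite length is a Lipschitz image of a segment~\cite[Section~4.4]{AT}, so it is
compact, locally connected and arcwise connected. If it has no loops, it is a dendrite, and hence
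contractible. Also, if a connected set $\Sigma$ contains $z$ and is not contained in $B_\varepsilon(z)$, then
\begin{equation}\label{ball}
\HH(\Sigma\cap B_\varepsilon(z))\ge\varepsilon,
\end{equation}
because the distance to $z$ is $1$-Lipschitz and takes every value in $[0,\varepsilon)$ on this set.

For a compact convex set $C$ and a unit vector $u\in S^1$ let $h_C(u):=\max_{x\in C}\langle x,u\rangle$.
\emph{Cauchy's formula}~\cite[Chapter~1]{Sa} expresses the perimeter of $C$ as
\[
\per C=\int_{S^1}h_C(u)\,du .
\]
In particular, the perimeter is strictly increasing under inclusion. We also use the following
classical fact (see, e.g.,~\cite[Section~2]{NN}).
\begin{itemize}
\item[(c)] Let $\gamma$ be a closed curve of length $|\gamma|$ whose convex hull $C$ has nonempty interior.
Then $\per C\le|\gamma|$, with equality only if $\gamma$ is the boundary of $C$ traversed once.
\end{itemize}

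\subsection{Notation}\label{not}
\begin{itemize}
\item $[XY]$ is the segment with ends $X$, $Y$, and $|XY|$ is its length. $B_\rho(Z)$ is the open
$\rho$-neighbourhood of a set $Z$.
\item From now on $M$ is a \emph{closed convex curve}, the boundary of a compact convex set $N$.
\item $R$ is the \emph{minimal radius of curvature} of $M$, the largest number such that each point of $M$
lies in a closed disc of radius $R$ contained in $N$. We always assume $R>r$.
\item $N_s:=N\setminus B_s(M)$ is the convex set of centers of the closed discs of radius $s$ contained in
$N$. We put $M_r:=\partial N_r$ and $K:=N_R$.
\end{itemize}
The convex set $\overline{B_R(K)}$ lies in $N$ and contains $M$, so it equals $N$, and $h_N=h_K+R$. Since
$x\in N_s$ means that $\langle x,u\rangle+s\le h_N(u)$ for all $u$, we get
\begin{equation}\label{parallel}
N_s=\overline{B_{R-s}(K)},\qquad \Int N_s=B_{R-s}(K),\qquad h_{N_s}=h_N-s\qquad(0\le s<R).
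\end{equation}
The set $\Int N_s$ consists of the points of $N$ at distance more than $s$ from $M$.

\section{Main result}\label{mr}

\begin{definition}\label{horse}
A \emph{horseshoe} is a curve $\Sigma$ with $F_M(\Sigma)=r$ that consists of an arc of $M_r$ and two
nondegenerate segments, tangent to $M_r$ at the two ends of the arc, whose free ends are energetic.
\end{definition}

For $A\in M$ put (see Fig.~\ref{fig})
\[
T_A:=\conv(N_r\cup\{A\}),\qquad \Sigma_A:=\partial T_A\setminus B_r(A).
\]

\begin{theorem}\label{main}
Let $M$ be a closed convex curve with minimal radius of curvature $R$. Suppose that $r<R/5$, or that $M$ is a
circle and $r<R/4.98$. Then every minimizer is a horseshoe. More precisely, the minimizers are exactly the sets
$\Sigma_A$ for which $A\in M$ minimizes $\per T_A$.
\end{theorem}

The first assertion is the main theorem of~\cite{CT}. The second comes with the proof.

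\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.85]
\fill[gray!20] (0,0) circle (1.6);
\draw (0,0) circle (2.6);
\draw[dotted] (0,0) circle (2.1);
\draw[dotted] (0,2.6) circle (0.5);
\draw[dashed] (-0.404,2.305) -- (0,2.6) -- (0.404,2.305);
\draw[line width=1.4pt] (-0.404,2.305) -- (126.13:2.1) arc (126.13:413.87:2.1) -- (0.404,2.305);
\fill (0,2.6) circle (1.6pt);
\fill (-0.404,2.305) circle (1.8pt);
\fill (0.404,2.305) circle (1.8pt);
\node at (0,2.85) {\small $A$};
\node at (0,0) {\small $N_{2r}$};
\node at (-2.9,0) {\small $M$};
\node at (0,-2.35) {\small $\Sigma_A$};
\end{tikzpicture}
\caption{The set $\Sigma_A$. Together with the two dashed segments it bounds $T_A$.}
\label{fig}
\end{center}
\end{figure}

\subsection{The outline of the proof}
In all the lemmas $M$ and $r$ are as in Theorem~\ref{main}, and $\Sigma$ is a minimizer. The first lemma
provides the competitors.

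\begin{lemma}\label{comp}
For every $A\in M$ the set $\Sigma_A$ consists of an arc of $M_r$ and two nondegenerate segments tangent to
$M_r$ at the ends of this arc. It covers $M$ and has length $\per T_A-2r$.
\end{lemma}

The next two lemmas keep $\Sigma$ close to $M$. By~(b), a compact subset of $\Int N_r$ contains only finitely
many branching points. Remove all branching points from $\Sigma\cap\Int N_r$ and call the connected components
of what remains \emph{edges}. Again by~(b), an edge is an open segment, it is relatively open in $\Sigma$, and
each of its ends is a branching point or lies on $M_r$.

\begin{lemma}\label{edge}
Let $a:=\sup_{A\in M}\diam\bigl(N\cap\overline{B_r(A)}\bigr)$. Then $a\le2r$ and $2a<R-r$, and every edge has
length at most $a$.
\end{lemma}

\begin{lemma}\label{branch}
There are no branching points in $\Int N_r$. Consequently, $\Sigma$ does not meet $\Int N_{2r}$.
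\end{lemma}

We need no information on the shape of $\Sigma$ outside $\Int N_r$. A topological argument now gives an arc
that goes around $N_{2r}$.

\begin{lemma}\label{loop}
There are a point $A\in M$ and a simple arc $\Gamma\subset\Sigma$ with ends $A_1,A_2\in\overline{B_r(A)}$ such
that $N_{2r}\subset\conv(\Gamma\cup\{A\})$.
\end{lemma}

The central lemma bounds what the rest of $\Sigma$ can contribute. Put $\kappa:=2\arcsin(2r/R)$. Since
$2r/R<0.41<\sin\frac12$, we have $\kappa<1$.

\begin{lemma}\label{central}
Let $C$ be a compact convex set that contains $N_{2r}$ and meets $\Sigma$. Then
\[
\per\conv(C\cup N_r)\le\per C+\kappa\,\HH(\Sigma\setminus C).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $A$ and $\Gamma$ from Lemma~\ref{loop}. Let $\gamma$ be the closed curve formed by $[AA_1]$, $\Gamma$ and
$[A_2A]$, and let $C$ be its convex hull. Then
\begin{align*}
\HH(\Sigma)+2r&\le\per T_A &&\text{by minimality and Lemma~\ref{comp},}\\
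&\le\per\conv(C\cup N_r)&&\text{since $A\in C$,}\\
&\le\per C+\kappa\,\HH(\Sigma\setminus\Gamma)&&\text{by Lemma~\ref{central},}\\
&\le|\gamma|+\kappa\,\HH(\Sigma\setminus\Gamma)&&\text{by (c),}\\
&\le\HH(\Gamma)+2r+\kappa\,\HH(\Sigma\setminus\Gamma)&&\text{since $|AA_1|,|AA_2|\le r$.}
\end{align*}
As $\kappa<1$, it follows that $\HH(\Sigma\setminus\Gamma)=0$ and that equality holds in each line.
By~\eqref{ball}, $\Sigma$ has no point outside the closed set $\Gamma$, so $\Sigma=\Gamma$. The second and third
lines give $T_A=\conv(C\cup N_r)=C$. The fourth shows that $\gamma$ is $\partial T_A$ traversed once, and the
fifth that $|AA_1|=|AA_2|=r$. Hence $\Sigma=\Sigma_A$.

We have $F_M(\Sigma)=r$ because $\dist(A,\Sigma)=r$. Both ends of $\Sigma$ are energetic, for otherwise cutting
off a short piece at an end would leave a shorter connected set covering $M$. By Lemma~\ref{comp}, $\Sigma$ is a
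horseshoe. Finally, minimizers exist, and each $\Sigma_{A'}$ with $A'\in M$ is a competitor of length
$\per T_{A'}-2r$. This gives the second assertion.
\end{proof}

\begin{remark}
The constants $5$ and $4.98$ are needed only for the inequality $2a<R-r$, which is used in
Lemma~\ref{branch}. The proof compares $\Sigma$ with a global competitor, so it does not address the
corollary on local minimizers in~\cite{CT}.
\end{remark}

\section{Proofs}\label{pr}

\begin{proof}[Proof of Lemma~\ref{comp}]
Since $A\notin N_r$, the boundary of $T_A$ consists of an arc of $M_r$ and two segments $[AP_1]$, $[AP_2]$
tangent to $M_r$ at the ends $P_1$, $P_2$ of this arc. By~\eqref{parallel}, $P_i$ lies in a disc
$\overline{B_{R-r}(O)}\subset N_r$ with $O\in K$. The line through $A$ and $P_i$ touches this disc at $P_i$, and
$|AO|\ge R$, so
\[
|AP_i|^2\ge R^2-(R-r)^2>r^2 .
\]
The disc $B_r(A)$ misses $N_r$. Hence it removes from $\partial T_A$ just two segments of length $r$, going from
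$A$ to points $A_i\in[AP_i]$ with $A_i\neq P_i$. This gives the shape and the length of $\Sigma_A$.

Let $y\in M$. By~\eqref{parallel} there is $x\in N_r$ with $|xy|\le r$. As $N_r\subset T_A\subset N$, the segment
$[xy]$ contains a point $z\in\partial T_A$. If $z\in\Sigma_A$, then $y$ is covered. Otherwise $z\in[AA_i]$ for
some $i$. From $|xy|\le r\le|xA|$ we get $|yz|=|xy|-|xz|\le|xA|-|xz|\le|Az|$, and therefore
$|yA_i|\le|Az|+|zA_i|=r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{edge}]
Clearly $a\le2r$, which gives $2a<R-r$ if $r<R/5$. In the remaining case $M$ is a circle and
$R/5\le r<R/4.98$. The lens $N\cap\overline{B_r(A)}$ is bounded by two arcs smaller than semicircles, so it lies in
the disc having their common chord as a diameter. Thus $a=r\sqrt{4-r^2/R^2}\le r\sqrt{3.96}<1.99r$, and again
$2a<R-r$.

Let $e$ be an edge. Each point of the compact set $\Sigma\setminus e$ is joined within this set to an end of
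$e$. So $\Sigma\setminus e=\Sigma_1\cup\Sigma_2$, where $\Sigma_1$, $\Sigma_2$ are the components containing the two
ends. This union covers $M$, because $e\subset\Int N_r$, but by minimality neither $\Sigma_i$ covers $M$ alone.
Hence $\Sigma_1$ and $\Sigma_2$ are disjoint, and the parts of $M$ covered by them are nonempty. These parts are
closed and $M$ is connected, so they have a common point $A$. Choose $X_i\in\Sigma_i\cap\overline{B_r(A)}$.

The nearest point projection $p$ onto $N$ is $1$-Lipschitz and fixes the points of $M$. Therefore
$p(X_i)\in N\cap\overline{B_r(A)}$, and $p(\Sigma_1)\cup p(\Sigma_2)\cup[p(X_1)p(X_2)]$ is a compact connected set that
covers $M$ and has length at most $\HH(\Sigma)-\HH(e)+a$. By minimality $\HH(e)\le a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{branch}]
Suppose that $\Int N_r$ contains a branching point. By~\eqref{parallel} it lies in a disc
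$D=B_{R-r}(O)\subset\Int N_r$. We construct an infinite walk along edges that stays in $\overline{B_{2a}(O)}\subset D$
and never turns back. Since this closed disc contains only finitely many branching points, such a walk
yields a loop, contrary to~(a).

Let $X\in D$ be a branching point. The unit vectors $e_1,e_2,e_3$ along the edges leaving $X$ have sum zero.
So we can write
\begin{equation}\label{rep}
O-X=c_1e_1+c_2e_2+c_3e_3,
\end{equation}
and we may subtract the same number from all the $c_i$. Call the directed edge leaving $X$ along $e_i$
\emph{good} if there is a representation~\eqref{rep} with
\[
c_1,c_2,c_3\in[-a,a],\qquad c_i\ge0,\qquad c_j\le0\ \text{ for some }j\ne i .
\]

\emph{A good edge exists.} Let $X$ be a branching point nearest to $O$. We may assume that
$c_1\ge c_2\ge c_3=0$. The edge along $e_1$ ends at $X'=X+te_1$, where $0<t\le a$, and
\[
|OX'|^2-|OX|^2=t(t-2c_1+c_2)\le t(a-c_1).
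\]
If $c_1>a$, then $X'$ is nearer to $O$ than $X$, so it lies in $D$ and is a branching point. This contradicts the
choice of $X$. Hence $c_1\le a$ and the edge is good.

\emph{A good edge ends in $\overline{B_{2a}(O)}$ and is followed by a good edge other than its reverse.} Number the
vectors so that $i=1$ and $j=3$. The edge ends at $X'=X+te_1$, where $0<t\le a$, and
\[
O-X'=c_1'(-e_1)+c_2'(-e_2)+c_3'(-e_3),\qquad (c_1',c_2',c_3'):=(t-c_1,\,-c_2,\,-c_3)\in[-a,a]^3 .
\]
Each of the vectors $\pm e_1\pm e_2\pm e_3$ has length $0$ or $2$, so $|OX'|\le2a$ by convexity. Thus $X'\in D$ is a
branching point, and its edges leave it along $-e_1,-e_2,-e_3$. Note that $c_3'\ge0$. If $c_1'<0$ or $c_2'<0$, the
edge along $-e_3$ is good. Otherwise all three coefficients lie in $[0,a]$, and we subtract the smallest one
from each. Then one coefficient is zero, and the edges corresponding to the other two are both good. At least
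one of them does not go back along $-e_1$.

This gives the required walk and proves the first assertion. Now every point of $\Sigma\cap\Int N_r$ lies on an
edge of length at most $2r$ with both ends on $M_r$. So it is within distance $r$ of $M_r$, and within distance
$2r$ of $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{loop}]
Place the origin in $\Int N_{2r}$. The set $\Sigma$ is contractible and misses the origin, so the polar angle has a
continuous branch $\varphi$ on $\Sigma$. If $x\in\Sigma$, $y\in M$ and $|xy|\le r$, then $[xy]$ misses $\Int N_{2r}$.
Let $\psi(x,y)$ be the value of the polar angle at $y$ obtained by continuing $\varphi(x)$ along $[xy]$. The
function $\psi$ is continuous on the compact set of such pairs, and every $y\in M$ occurs in some pair.

If $\psi(x,y)$ depended only on $y$, it would be a branch of the polar angle on $M$ with a compact graph, hence
a continuous branch. This is impossible, as $M$ surrounds the origin. So $\psi(A_1,A)\ne\psi(A_2,A)$ for some
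$A\in M$ and $A_1,A_2\in\Sigma\cap\overline{B_r(A)}$.

Let $\Gamma$ be the arc of $\Sigma$ from $A_1$ to $A_2$. Along the closed curve formed by $[AA_1]$, $\Gamma$ and
$[A_2A]$ the polar angle changes by $\psi(A_2,A)-\psi(A_1,A)\ne0$. This curve misses the connected set
$\Int N_{2r}$, so it has nonzero winding number about every point of that set. All these points therefore lie
in its convex hull $\conv(\Gamma\cup\{A\})$. The hull is closed, so it contains $N_{2r}$.
\end{proof}

\subsection{Proof of the central lemma}

\begin{proof}[Proof of Lemma~\ref{central}]
Put $\varepsilon(u):=\max\{h_{N_r}(u)-h_C(u),0\}$. The support function of $\conv(C\cup N_r)$ is $h_C+\varepsilon$, so by
Cauchy's formula we have to show that $\int_{S^1}\varepsilon(u)\,du\le\kappa\,\HH(\Sigma\setminus C)$. Note that
$\varepsilon\le r$, by~\eqref{parallel} and the inclusion $N_{2r}\subset C$.

For $u\in S^1$ choose $O_u\in K$ with $\langle O_u,u\rangle=h_K(u)$, and put $y_u:=O_u+Ru$. Then $y_u\in M$ and
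$\langle y_u,u\rangle=h_N(u)$. The map $u\mapsto y_u$ is continuous outside a countable set, hence measurable. We
claim that
\begin{equation}\label{local}
\varepsilon(u)\le\HH\bigl((\Sigma\setminus C)\cap B_{2r}(y_u)\bigr).
\end{equation}
Indeed, let $\varepsilon(u)>0$ and take $z\in\Sigma$ with $|zy_u|\le r$. Then
$\langle z,u\rangle\ge h_N(u)-r=h_C(u)+\varepsilon(u)$. So the disc $B_{\varepsilon(u)}(z)$ misses $C$, and in particular
does not contain all of $\Sigma$. This disc lies in $B_{2r}(y_u)$, and~\eqref{local} follows from~\eqref{ball}.

Next we bound the set $U_x:=\{u\in S^1: x\in B_{2r}(y_u)\}$ of directions for which a given point $x$ is counted
in~\eqref{local}. The choice of $O_u$ and $O_v$ gives $\langle O_u-O_v,u-v\rangle\ge0$. Hence
$\langle y_u-y_v,u-v\rangle\ge R|u-v|^2$, and so $|y_u-y_v|\ge R|u-v|$. For $u,v\in U_x$ it follows that
$|u-v|<4r/R$, that is, the angle between $u$ and $v$ is less than $\kappa$. Since $\kappa<\pi/2$, the set $U_x$
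lies in an arc of length $\kappa$. Integrating~\eqref{local} and applying Fubini's theorem, we obtain
\[
\int_{S^1}\varepsilon(u)\,du\le\int_{\Sigma\setminus C}\HH(U_x)\,d\HH(x)\le\kappa\,\HH(\Sigma\setminus C).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} A.~Akopyan and V.~Vysotsky, On the lengths of curves passing through boundary points of a planar
convex shape, \emph{Amer. Math. Monthly} 124 (2017), 588--596.

\bibitem{AT} L.~Ambrosio and P.~Tilli, \emph{Topics on Analysis in Metric Spaces}, Oxford University Press, 2004.

\bibitem{Ar} B.~Aronov, M.~de Berg, O.~Cheong, J.~Gudmundsson, H.~Haverkort, M.~Smid and A.~Vigneron, Sparse
geometric graphs with small dilation, \emph{Comput. Geom.} 40 (2008), 207--219.

\bibitem{CT} D.~Cherkashin and Y.~Teplitskaya, On the horseshoe conjecture for maximal distance minimizers,
\emph{ESAIM Control Optim. Calc. Var.} 24 (2018), 1015--1041; arXiv:1511.01026.

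\bibitem{survey} D.~Cherkashin and Y.~Teplitskaya, An overview of maximal distance minimizers problem,
\emph{Serdica J. Comput.} 18 (2024), 125--155; arXiv:2212.05607.

\bibitem{MPS} M.~Miranda Jr., E.~Paolini and E.~Stepanov, On one-dimensional continua uniformly approximating
planar sets, \emph{Calc. Var. Partial Differential Equations} 27 (2006), 287--309.

\bibitem{NN} Yu.~G.~Nikonorov and Yu.~V.~Nikonorova, One property of a planar curve whose convex hull covers a
given convex figure, \emph{Elem. Math.} 77 (2022), 159--170; arXiv:2007.00612.

\bibitem{PS} E.~Paolini and E.~Stepanov, Qualitative properties of maximum distance minimizers and average
distance minimizers in $\R^n$, \emph{J. Math. Sci. (N.Y.)} 122 (2004), 3290--3309.

\bibitem{Sa} L.~A.~Santal\'o, \emph{Integral Geometry and Geometric Probability}, Addison-Wesley, 1976.

\bibitem{open} Y.~Teplitskaya, Open problems on Steiner trees and maximal distance minimizers,
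arXiv:2511.18217, 2025.

\end{thebibliography}

\end{document}
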